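# Stability of Equivariant and Augmented Neural Networks under Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nordenfors, Ohlsson and Flinth found a hierarchy for gradient flow on symmetric tasks. An equivariant minimum that is stable for plain training is stable under data augmentation, and one that is stable under augmentation is stable for the equivariant architecture. They left stochastic gradient descent open. We determine exactly how far the hierarchy extends to it, measuring linear stability of an interpolating minimum in the $p$-th moment. The second implication holds if and only if $p\ge1$. If each batch is transformed by one group element, the first holds if and only if $p$ is a positive even integer. If each sample is transformed separately and the batch size is at least two, it holds only for $p=2$. The positive results cover all compact groups. The counterexamples are noiseless least squares problems, and exist for every non-trivial finite group.

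## 1 Introduction

A known symmetry of a learning task can be ignored, imposed on the data by random transformations, or built into the layers. Following Nordenfors et al. (2023), we call these strategies Nom (nominal), Aug and Equi. That paper compares their gradient flows at an equivariant stationary point and obtains

$$\text{stable for Nom}\ \Longrightarrow\ \text{stable for Aug}\ \Longrightarrow\ \text{stable for Equi}.\tag{1}$$

Its authors leave the extension to stochastic gradient descent (SGD) to future work, and expect the batch size to play a role.

For SGD there is a scale of stability notions. A minimum is *$p$-stable* if the $p$-th moment of the linearized error decays exponentially. The case $p=2$ is mean-square stability, and the limit $p=0$ is almost sure stability. We decide (1) for every $p\in[0,\infty)$ and every batch size $B$ (Theorem 3.1). Throughout, *even* means $p\in\{2,4,6,\dots\}$.

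(i) Stability for Aug implies stability for Equi exactly when $p\ge1$. Below this threshold, restricting the layers can destabilize a minimum to which both other strategies converge.

(ii) With one group element per batch, stability for Nom implies stability for Aug exactly when $p$ is even. The same exponents govern the implication from Nom to Equi.

(iii) With one group element per sample and $B\ge2$, stability for Nom implies stability for Aug only when $p=2$.

No constant factor in the learning rate repairs (ii). Batchwise augmentation never lowers the threshold for $4$-stable learning rates, but it can lower the threshold for $4.01$-stable ones by an arbitrarily large factor. For $p<2$, Aug and Equi can even diverge almost surely at an arbitrarily small fraction of a learning rate that is $p$-stable for Nom (Theorem 3.2).

### 1.1 Related work

The closest work is Nordenfors et al. (2023). Nordenfors and Flinth (2025) make the equivariant layers attracting for the augmented flow by adding a penalty, and Xie and Smidt (2025) study minima created by equivariance constraints. Recent work on stochastic training with symmetry treats sample complexity (Waber et al., 2026), the number of sampled transformations (Tahmasebi and Weber, 2026) and weight averaging (Huang et al., 2026). We know of no earlier determination of the exponents for which (1) holds.

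The stability notions are established ones. Mean-square stability of SGD is studied by Wu et al. (2018), higher moments by Ma and Ying (2021), and almost sure stability by Chemnitz and Engel (2024). Non-integer exponents matter because the exponent at which stability is lost governs the tails of SGD under label noise (Gürbüzbalaban et al., 2021).

Several ingredients are borrowed. The formula for even moments in Lemma 3.5 is known (Protasov, 1997; see also Ma and Ying, 2021). Applying Jensen's inequality to a group average is the variance reduction argument of Chen et al. (2020). The role of even exponents parallels the majorant problem of Hardy and Littlewood (1935), where products likewise amplify a small violation (Bachelis, 1973). Our counterexamples use that $|\langle u,v\rangle|^p$ is not a positive definite kernel for other $p>0$. The polygons in Lemma 4.2 are known minimizers of the associated energy (Bilyk et al., 2019).

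## 2 Mathematical framework

### 2.1 Networks and equivariance

We use the framework of Nordenfors et al. (2023). A network $\Phi_A$ is given by $x_{i+1}=\sigma_i(A_ix_i)$, with linear layers $A_i:X_i\to X_{i+1}$ between finite-dimensional Euclidean spaces. The tuples $A=(A_i)$ form a space $\mathcal H$, and an architecture is an affine subspace $\mathcal L\subseteq\mathcal H$ with tangent space $\mathrm T\mathcal L$.

A group $G$ acts on $X_i$ through $\rho_i$, and on $\mathcal H$ through $(\bar\rho(g)A)_i=\rho_{i+1}(g)A_i\rho_i(g)^{-1}$. We write $\rho_X,\rho_Y$ for the actions on inputs and outputs. The fixed points of $\bar\rho$ form $\mathcal H_G$, and $\mathcal E=\mathcal L\cap\mathcal H_G$ is the equivariant architecture. A sample $(x,y)$ from the data distribution $\mathcal D$ has the loss $\ell_{x,y}(A)=\ell(\Phi_A(x),y)$.

**Assumption 1.** The group is compact, with normalized Haar measure $\mu$. The $\rho_i$ are orthogonal, the $\sigma_i$ are equivariant and $\ell$ is invariant.

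**Assumption 2.** The space $\mathcal L$ is invariant under $\bar\rho$. Both $\mathcal L$ and $\mathcal E$ are parametrized by orthonormal coordinates.

**Assumption 3.** The distribution $\mathcal D$ has finite support. A point $A_*\in\mathcal E$ minimizes every sample loss on $\mathcal L$, and these losses are $C^2$ near $A_*$.

Assumption 1 collects the standing assumptions of Nordenfors et al. They state (1) under a *compatibility condition* that is weaker than Assumption 2. Appendix A shows that compatibility does not suffice for the first implication, even for gradient flow. Assumption 3 is the usual interpolation condition. It makes $A_*$ a fixed point of SGD.

We use two identities from their paper:

$$\ell_{\rho_X(g)x,\rho_Y(g)y}(A)=\ell_{x,y}(\bar\rho(g)^{-1}A),\qquad \int_G\bar\rho(g)w\,d\mu(g)=\Pi_{\mathcal E}w\quad(w\in\mathrm T\mathcal L).\tag{2}$$

Here $\Pi_{\mathcal E}$ is the orthogonal projection onto $\mathrm T\mathcal E$.

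### 2.2 Three stochastic strategies

Each step has learning rate $\eta>0$ and uses $B$ fresh independent samples. Let $H_1,\dots,H_B$ be the Hessians of their losses at $A_*$, as operators on $\mathrm T\mathcal L$. By (2), the linearized steps are

$$M^{\rm nom}=I-\frac\eta B\sum_{i=1}^BH_i,\qquad M^{\rm aug}=I-\frac\eta B\sum_{i=1}^B\bar\rho(g_i)H_i\bar\rho(g_i)^{-1},\qquad M^{\rm eqv}=\Pi_{\mathcal E}M^{\rm nom}\big|_{\mathrm T\mathcal E}.$$

The $g_i$ are Haar distributed, independent of the samples, and redrawn at each step. Augmentation is *batchwise* if $g_1=\dots=g_B$, and *samplewise* if the $g_i$ are independent. Statements about Aug cover both schemes unless one is named.

### 2.3 Moment stability

Let $P_t=M_t\cdots M_1$ be a product of independent copies of a bounded random matrix $M$. Put

$$r_p(M)=\lim_{t\to\infty}\big(\mathbb E\|P_t\|^p\big)^{1/(pt)}\quad(p>0),\qquad r_0(M)=\lim_{t\to\infty}\exp\big(\tfrac1t\mathbb E\log\|P_t\|\big).$$

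The limits exist by submultiplicativity, and $r_p$ is non-decreasing in $p$. We write $r_p^{\rm nom}$, $r_p^{\rm aug}$ and $r_p^{\rm eqv}$ for the three rates.

**Definition 2.1.** A strategy is *$p$-stable* at $A_*$ if its rate $r_p$ is less than $1$, and *$p$-unstable* if the rate exceeds $1$.

**Lemma 2.2.** *Let $p\ge1$. A strategy that is $p$-stable at some learning rate is $p$-stable at all smaller ones.*

The proof is in Appendix B.

## 3 The dynamics of SGD near $\mathcal E$

### 3.1 The stability hierarchy

We say that an implication *holds for $p$* if, for all networks, data and learning rates satisfying Assumptions 1–3, $p$-stability of the first strategy implies $p$-stability of the second.

**Theorem 3.1.** *Fix a non-trivial finite group $G$, a batch size $B\ge1$ and $p\in[0,\infty)$.*

1. *Aug $\Rightarrow$ Equi holds if and only if $p\ge1$.*
2. *Nom $\Rightarrow$ Equi holds if and only if $p$ is even.*
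3. *For batchwise augmentation, Nom $\Rightarrow$ Aug holds if and only if $p$ is even.*
4. *For samplewise augmentation with $B\ge2$, Nom $\Rightarrow$ Aug holds if and only if $p=2$.*

*The "if" statements are true for every compact group.*

**Theorem 3.2.** *Fix $G$ and $B$ as above, an exponent $p\ge0$ that is not even, and $C\ge1$. There is a noiseless least squares problem with an invariant target such that*

1. *Nom is $p$-stable for every $\eta\in(0,C]$;*
2. *Aug and Equi are $p$-unstable for $\eta=1$.*

*If $p<2$, then Aug and Equi with $\eta=1$ diverge almost surely from every starting point other than $A_*$. For fixed $G$, $B$ and $p$, the number of parameters is polynomial in $C$.*

A reversal of (1) can already be seen with two parameters.

**Example 3.3.** Let $\mathbb Z_2$ swap the coordinates of $X=Y=\mathbb R^2$, and let $\Phi_A(x)=Ax$ with $A$ diagonal. Use the loss $\frac12\|y-y'\|^2$, the single sample $x=y=(\sqrt a,\sqrt b)$, and $B=1$. Then $H=\operatorname{diag}(a,b)$, and

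$$r_p^{\rm aug}=\Big(\frac{|1-\eta a|^p+|1-\eta b|^p}2\Big)^{1/p},\qquad r_p^{\rm eqv}=\Big|1-\eta\frac{a+b}2\Big|,$$

with the geometric mean at $p=0$. For $(a,b)=(1,4)$, Aug converges almost surely for all $\eta<5/4$, whereas Equi diverges for all $\eta>4/5$.

Given $0<p<1$, take instead $\eta=a=1$ and $b=1+c$ with $2<c<2^{1/p}$. Then Aug is $p$-stable, and Equi diverges deterministically.

### 3.2 The implications that hold

**Proposition 3.4.** *For every compact group:*

1. *$r_p^{\rm eqv}\le r_p^{\rm aug}$ for $p\ge1$;*
2. *$r_p^{\rm aug}\le r_p^{\rm nom}$ for even $p$ and batchwise augmentation;*
3. *$r_2^{\rm aug}\le r_2^{\rm nom}$ for samplewise augmentation.*

The last two parts rest on the following formula.

**Lemma 3.5.** *If $M$ is symmetric and $p$ is even, then $r_p(M)^p=\|\mathbb EM^{\otimes p}\|$.*

*Proof.* The operator $Q=\mathbb EM^{\otimes p}$ is symmetric, and $Q^t=\mathbb EP_t^{\otimes p}$ by independence. Thus $\|Q\|^t=\|Q^t\|\le\mathbb E\|P_t\|^p$. Conversely, since $p$ is even, equivalence of norms gives a constant $c$ with

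$$\mathbb E\|P_t\|^p\le c\sum_{i,j}\mathbb E\langle e_i,P_te_j\rangle^p=c\sum_{i,j}\langle e_i^{\otimes p},Q^te_j^{\otimes p}\rangle.$$

Each term is at most $\|Q\|^t$. ∎

*Proof of Proposition 3.4.* **Part 1.** For $w\in\mathrm T\mathcal E$, identity (2) gives

$$\int_G\bar\rho(g)H_i\bar\rho(g)^{-1}w\,d\mu(g)=\Pi_{\mathcal E}H_iw.$$

So the average of $M^{\rm aug}$ over the group elements preserves $\mathrm T\mathcal E$ and equals $M^{\rm eqv}$ there. Run Aug and Equi on the same samples. Given these samples, the augmented steps are independent, and therefore

$$P_t^{\rm eqv}=\mathbb E[P_t^{\rm aug}\mid\text{samples}]\big|_{\mathrm T\mathcal E}.$$

Jensen's inequality yields $\mathbb E\|P_t^{\rm eqv}\|^p\le\mathbb E\|P_t^{\rm aug}\|^p$.

**Part 2.** Here $M^{\rm aug}=\bar\rho(g)M^{\rm nom}\bar\rho(g)^{-1}$. Hence $\mathbb E(M^{\rm aug})^{\otimes p}$ is an average of orthogonal conjugates of $\mathbb E(M^{\rm nom})^{\otimes p}$, and its norm is no larger. Apply Lemma 3.5.

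**Part 3.** Let $\mathcal T_b$ and $\mathcal T_s$ be the map $\Sigma\mapsto\mathbb E[M^{\rm aug}\Sigma M^{\rm aug}]$ in the batchwise and samplewise schemes. Put $S_g=I-\eta\bar\rho(g)(\mathbb EH_1)\bar\rho(g)^{-1}$ and $S=\int S_g\,d\mu(g)$.

Write $M^{\rm aug}$ as the average of its $B$ single-sample steps and expand. The diagonal terms agree in the two schemes. Each off-diagonal term has expectation $\int S_g\Sigma S_g\,d\mu$ in the first scheme and $S\Sigma S$ in the second. For $\Sigma\succeq0$ it follows that

$$\mathcal T_b(\Sigma)-\mathcal T_s(\Sigma)=\Big(1-\frac1B\Big)\int_G(S_g-S)\Sigma(S_g-S)\,d\mu(g)\succeq0.$$

Both maps preserve the semidefinite order, so $\mathcal T_s^t(I)\preceq\mathcal T_b^t(I)$ by induction. The traces of these matrices are the two values of $\mathbb E\|P_t\|_F^2$. Part 2 completes the proof. ∎

This proves the "if" statements of Theorem 3.1. For Nom $\Rightarrow$ Equi, pass through batchwise augmentation.

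## 4 Counterexamples

Fix a finite group of order $n\ge2$. All examples in this section share the following setting.

- **Architecture.** One linear neuron $\Phi_A(x)=\langle A,x\rangle$ on $X=\mathbb R^G\otimes\mathbb R^d$, with $\mathcal L=\mathcal H$. Inputs are images with $n$ pixels and $d$ channels.
- **Symmetry group.** $G$ translates the pixels and acts trivially on the output. Thus $\mathcal E$ consists of the weights that agree at all pixels.
- **Loss.** $\ell(y,y')=\frac12(y-y')^2$.
- **Data.** Each input $x=e_h\otimes z$ is supported on one pixel $h$. Its label is $\langle A_*,x\rangle$, for a fixed $A_*\in\mathcal E$.

Assumptions 1–3 hold and $H=xx^\top$. The losses are quadratic, so the linearized dynamics are the actual dynamics.

The steps of Nom and Aug are block diagonal, with one block for each pixel $k$. Equi has one block, after identifying $w\in\mathbb R^d$ with $n^{-1/2}\mathbf 1\otimes w$. Every block has the form

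$$M=I-\frac\eta B\sum_{i=1}^B\theta_iz_iz_i^\top,\qquad \theta_i=\begin{cases}\mathbf 1\{h_i=k\}&\text{for Nom},\\ \mathbf 1\{g_ih_i=k\}&\text{for Aug},\\ 1/n&\text{for Equi}.\end{cases}\tag{3}$$

For Aug, $\theta_i$ is a Bernoulli variable of mean $1/n$ that is independent of $(h_i,z_i)$. One $p$-unstable block makes a strategy $p$-unstable. For $p>0$, a strategy is $p$-stable if all its blocks are.

### 4.1 Rare large samples

The next construction handles all batch sizes at once. Fix $\kappa>0$ and a finitely supported law of pairs $(h,z)$, which we call *large* samples. Define $\mathcal D_\varepsilon$ as follows. With probability $\varepsilon$, draw a large sample. Otherwise draw a *small* sample, with $h$ and $j\in\{1,\dots,d\}$ independent and uniform, and $z=\sqrt{\varepsilon\kappa nd}\,e_j$. A small sample satisfies $\mathbb E[\theta zz^\top]=\varepsilon\kappa I$ in every block of every strategy.

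Fix $\eta$ and a block, and let $N=I-\frac\eta B\theta zz^\top$ for one large sample. For a function $V$ that is $C^1$ on $\mathbb R^d\setminus\{0\}$, define its drift by

$$\Delta V(w)=B\big(\mathbb EV(Nw)-V(w)\big)-\eta\kappa\langle\nabla V(w),w\rangle.$$

**Lemma 4.1.** *The following hold for all sufficiently small $\varepsilon$.*

1. *Let $V$ be positive away from $0$ and homogeneous of degree $p>0$. If $\Delta V<0$ on the unit sphere, the block is $p$-stable. If $\Delta V>0$ there, it is $p$-unstable.*
2. *Let $V=\log\|\cdot\|$. Suppose that $I-\frac\eta B\sum\theta_iz_iz_i^\top$ is invertible for every possible sum over at most $B$ large samples. If $\Delta V>0$ on the unit sphere, the block is $0$-unstable, and $\|P_tw\|\to\infty$ almost surely for each $w\ne0$.*

*Proof.* We claim that, uniformly over unit vectors $w$,

$$\mathbb EV(Mw)=V(w)+\varepsilon\Delta V(w)+o(\varepsilon).\tag{4}$$

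For small $\varepsilon$, the vectors $Mw$ and $Nw$ lie in a fixed compact set on which $V$ is continuous. In part 2 this follows from the invertibility assumption. Now condition on the number of large samples in the batch.

With probability $1-B\varepsilon+O(\varepsilon^2)$ there is none. Then $M=I+O(\varepsilon)$, with conditional mean $(1-\varepsilon\eta\kappa)I$. By Taylor's formula, the conditional mean of $V(Mw)$ is $V(w)-\varepsilon\eta\kappa\langle\nabla V(w),w\rangle+o(\varepsilon)$.

With probability $B\varepsilon+O(\varepsilon^2)$ there is exactly one. Then $M=N+O(\varepsilon)$, and the conditional mean is $\mathbb EV(Nw)+o(1)$. The remaining batches contribute $O(\varepsilon^2)$. This proves (4). Only the marginal laws of the pairs $(\theta_i,z_i)$ were used, so both augmentation schemes are covered.

In part 1, compactness and homogeneity turn (4) into $\mathbb EV(Mw)\le(1-c\varepsilon)V(w)$, respectively $\mathbb EV(Mw)\ge(1+c\varepsilon)V(w)$, for all $w$ and some $c>0$. Iterate, and use that $V$ is comparable to $\|\cdot\|^p$.

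In part 2, the increments of $\log\|P_tw\|$ are bounded and have conditional mean at least $c\varepsilon$. Hence $r_0\ge e^{c\varepsilon}$, and the strong law for martingales gives the divergence. ∎

By Euler's identity, $\langle\nabla V(w),w\rangle$ equals $pV(w)$ in part 1. It equals $1$ in part 2.

### 4.2 Exponents that are not even

We place two families of vectors at different pixels. Under Nom they never interact, whereas Aug and Equi make them act on the same weights. We therefore want families that correlate more strongly with each other than with themselves.

For finite families $\mathcal U$ and $\mathcal V$, each spanning $\mathbb R^d$, put

$$\|w\|_{\mathcal U,p}^p=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}|\langle u,w\rangle|^p,$$

and similarly for $\mathcal V$. With $u$ ranging over $\mathcal U$ and $v$ over $\mathcal V$, let

$$\alpha_p=\max_{u,v}\max\{\|u\|_{\mathcal U,p},\|v\|_{\mathcal V,p}\},\qquad \beta_q=\min_{u,v}\min\{\|u\|_{\mathcal V,q},\|v\|_{\mathcal U,q}\}.$$

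**Lemma 4.2.** *The ratio $\beta_q/\alpha_p$ can be made arbitrarily large, with $d$ polynomial in the ratio, in each of these cases:*

1. *$q=p>2$ is not even;*
2. *$2<q\le p<4$.*

The proof is in Appendix B. Multiplying all vectors by $\lambda$ multiplies both quantities by $\lambda^2$, so we may also prescribe $\alpha_p$.

**Lemma 4.3.** *Let $1<q\le p$, $C\ge1$ and $\kappa=2^{p+1}B$. Fix pixels $h\ne h'$. Let a large sample be $(h,u)$ or $(h',v)$ with equal probability, where $u\in\mathcal U$ and $v\in\mathcal V$ are uniform. There is a constant $\beta_*=\beta_*(p,q,B,n)$ such that, for small $\varepsilon$:*

1. *if $\alpha_p\le1/C$, then Nom is $p$-stable for all $\eta\in(0,C]$;*
2. *if $\beta_q\ge\beta_*$, then Equi and Aug are $q$-unstable for $\eta=1$.*

*Proof.* **Part 1.** By Lemma 2.2 it suffices to treat $\eta=C$. In the block of $h$, take $V=\|\cdot\|_{\mathcal U,p}^p$, which is $C^1$ since $p>1$. As $C^pV(u)\le1$,

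$$V\big(w-\tfrac CB\langle u,w\rangle u\big)\le2^p\big(V(w)+|\langle u,w\rangle|^p\big).$$

The mean of the right side over $u$ is $2^{p+1}V(w)$. Samples at $h'$ give $N=I$. Thus $\mathbb EV(Nw)\le2^{p+1}V(w)$, and on the unit sphere

$$\Delta V\le\big(B(2^{p+1}-1)-Cp\kappa\big)V<0.$$

The block of $h'$ is treated in the same way with $\mathcal V$. In all other blocks $N=I$, so $\Delta V=-Cp\kappa V$. Apply Lemma 4.1.

**Part 2.** For Equi, $N=I-szz^\top$ with $s=1/(Bn)$. The inequality $|a-b|^q\ge2^{-q}|b|^q-|a|^q$ gives

$$\mathbb E_u\|w-s\langle u,w\rangle u\|_{\mathcal V,q}^q\ge(s\beta_q/2)^q\,\|w\|_{\mathcal U,q}^q-\|w\|_{\mathcal V,q}^q.$$

The same holds with the families exchanged. For $V=\|\cdot\|_{\mathcal U,q}^q+\|\cdot\|_{\mathcal V,q}^q$ we obtain $\mathbb EV(Nw)\ge\frac12\big((s\beta_q/2)^q-1\big)V(w)$. Consequently,

$$\Delta V\ge\Big(\frac B2\big((s\beta_q/2)^q-3\big)-q\kappa\Big)V.$$

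This is positive once $\beta_q$ exceeds a constant depending only on $p,q,B,n$. So Equi is $q$-unstable by Lemma 4.1, and Aug is $q$-unstable by Proposition 3.4.1. ∎

*Proof of Theorem 3.2.* For $p>2$, Lemma 4.2.1 provides families with $\alpha_p=1/C$ and $\beta_p\ge\beta_*$. Apply Lemma 4.3 with $q=p$.

Now let $p<2$. We will prove that Aug and Equi are $0$-unstable. Since $r_p$ is non-decreasing in $p$, we may therefore assume $1<p<2$.

We use Kashin's theorem (Kashin, 1977; Ball, 1997, Lecture 4): there is an absolute constant $c>0$ such that, in every dimension $d$, some orthogonal matrix $O$ satisfies

$$\|w\|_1+\|O^\top w\|_1\ge2c\sqrt d\,\|w\|\qquad\text{for all }w.$$

Let $f$ be uniform on the $2d$ vectors $e_j$ and $Oe_j$. For a unit vector $w$, the variable $\xi=\sqrt d\,|\langle f,w\rangle|$ has $\mathbb E\xi\ge c$ and $\mathbb E\xi^2=1$. The Paley–Zygmund inequality gives

$$\mathbb P(\xi\ge c/2)\ge c^2/4.\tag{5}$$

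Use the data of Lemma 4.3 with $\mathcal U=\{\sqrt a\,e_j\}$ and $\mathcal V=\{\sqrt a\,Oe_j\}$, where

$$d^{1/p}/(2C)\le a\le d^{1/p}/C.$$

Then $\alpha_p=ad^{-1/p}\le1/C$, which proves the claim about Nom.

Let $\eta=1$. For Aug and Equi, the matrices that Lemma 4.1.2 requires to be invertible have the form $I-aS$, with $S$ in a finite set that does not depend on $a$. We choose $a$ outside the finitely many values that make one of them singular.

In any block of Aug or Equi, $N=I-sff^\top$ with $s=\theta a/B$. The variable $\theta$ is independent of $f$. It is either $0$ or at least $1/n$, and it is non-zero with probability at least $1/n$. Take $d$ so large that $a\ge4Bn$. Then $s=0$ or $s\ge4$, so

$$\|Nw\|^2=1+s(s-2)\frac{\xi^2}d\ge1+\frac{s^2\xi^2}{2d}.$$

Together with (5), this gives, for $V=\log\|\cdot\|$,

$$\Delta V(w)\ge\frac{Bc^2}{8n}\log\Big(1+\frac{c^2a^2}{8B^2n^2d}\Big)-\kappa.$$

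Here $\kappa$ does not depend on $d$ or $C$, and $a^2/d\ge d^{2/p-1}/(4C^2)$. Hence $\Delta V>0$ for some $d$ that is polynomial in $C$. Lemma 4.1.2 applies to every block and completes the proof. ∎

### 4.3 Exponents below one

**Proposition 4.4.** *Let $0\le p<1$. There are data with $d=1$ for which, at $\eta=1$, Nom and Aug are $p$-stable and Equi is $p$-unstable.*

*Proof.* Let a large sample have a uniform pixel and $z=\sqrt{B\zeta}$, where $\zeta>0$ is an independent two-valued random variable. Then $N=1-\theta\zeta$. For $p>0$ and $V(w)=|w|^p$,

$$\Delta V(\pm1)=\begin{cases}\frac Bn\big(\mathbb E|1-\zeta|^p-1\big)-p\kappa&\text{for Nom and Aug},\\[2pt] B\big(\mathbb E|1-\zeta/n|^p-1\big)-p\kappa&\text{for Equi}.\end{cases}$$

Since $\kappa$ may be taken small, it suffices to arrange $\mathbb E|1-\zeta|^p<1<\mathbb E|1-\zeta/n|^p$.

As $p<1$, there is $\gamma\in(0,1)$ with $(1-1/n)^p+\gamma n^{-p}>1$. Let $\zeta=1+(\gamma/\delta)^{1/p}$ with probability $\delta$, and $\zeta=1$ otherwise. Then $\mathbb E|1-\zeta|^p=\gamma$, while

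$$\mathbb E|1-\zeta/n|^p\longrightarrow(1-1/n)^p+\gamma n^{-p}\qquad(\delta\to0).$$

For $p=0$, let $\zeta$ be uniform on $\{\zeta_0,4n\}$. Choose $q>0$ with $(4n-1)^q<2$. Then choose an irrational $\zeta_0$ so close to $1$ that

$$\mathbb E|1-\zeta|^q<1,\qquad \mathbb E\log|1-\zeta/n|=\tfrac12\log\big(3|1-\zeta_0/n|\big)>0.$$

As above, Nom and Aug are $q$-stable, and hence $0$-stable. No sum of values of $\zeta$ equals $n$, so Lemma 4.1.2 applies to Equi when $\kappa$ is small. ∎

### 4.4 Samplewise augmentation

**Proposition 4.5.** *Let $p\ge4$ be even and $B\ge2$. There are data with $d=1$ and a learning rate for which Nom is $p$-stable and samplewise Aug is $p$-unstable.*

*Proof.* We do not use $\mathcal D_\varepsilon$ here. Draw the pixel $h$ uniformly, and then draw $z^2$ from a law $\nu_h$ on $Z=\{1,\dots,p+1\}$. Put

$$\lambda_h=\Big(1-\frac1n\Big)\delta_0+\frac1n\nu_h,\qquad \lambda=\frac1n\sum_h\lambda_h,\qquad F_\eta(\omega)=\int\Big(1-\frac\eta B\sum_{i=1}^B\zeta_i\Big)^pd\omega^{\otimes B}.$$

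By (3), block $h$ of Nom has $r_p^p=F_\eta(\lambda_h)$, and every block of samplewise Aug has $r_p^p=F_\eta(\lambda)$.

We will choose the $\nu_h$ so that their average is uniform on $Z$. This fixes $\lambda$. The function $\eta\mapsto F_\eta(\lambda)$ is convex and tends to infinity. At $0$ it equals $1$ and has negative derivative. Hence there is $\eta_0>0$ with $F_{\eta_0}(\lambda)=1$, and $F_\eta(\lambda)>1$ for all $\eta>\eta_0$.

Let $\tau$ be a signed measure on $Z$ with moments $\tau_j=\int\zeta^jd\tau$. The Vandermonde matrix is invertible, so we can prescribe $\tau_0,\dots,\tau_p$ freely. Set

$$\tau_0=0,\qquad\tau_1=1,\qquad\tau_2=\dots=\tau_{p-2}=0,$$

and expand

$$F_{\eta_0}(\lambda+t\tau)=1+tB\int Q_1\,d\tau+t^2\binom B2\iint Q_2\,d\tau\,d\tau+O(t^3).$$

Here $Q_1(\zeta_1)$ and $Q_2(\zeta_1,\zeta_2)$ arise by integrating out the other variables against $\lambda$. They are polynomials of degree $p$, with leading parts $b\zeta_1^p$ and $b(\zeta_1+\zeta_2)^p$, where $b=(\eta_0/B)^p>0$.

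A monomial $\zeta_1^i\zeta_2^j$ integrates to $\tau_i\tau_j$. For $i+j\le p$ this vanishes unless $(i,j)$ is $(1,1)$, $(1,p-1)$ or $(p-1,1)$. Therefore

$$\iint Q_2\,d\tau\,d\tau=c+2pb\,\tau_{p-1},$$

where $c$ is the coefficient of $\zeta_1\zeta_2$ in $Q_2$. Choose $\tau_{p-1}$ to make this negative. Then choose $\tau_p$ to make $\int Q_1\,d\tau=0$. It follows that $F_{\eta_0}(\lambda+t\tau)<1$ for all small $t\ne0$.

Pick small non-zero numbers $t_h$ with sum zero, and let $\nu_h$ be the uniform law plus $nt_h\tau$. These are probability measures with uniform average, and $\lambda_h=\lambda+t_h\tau$. For $\eta$ slightly larger than $\eta_0$, we have $F_\eta(\lambda_h)<1<F_\eta(\lambda)$ for all $h$. ∎

*Proof of Theorem 3.1.* Proposition 3.4 gives sufficiency. Necessity in part 1 is Proposition 4.4. Theorem 3.2 excludes every exponent that is not even in parts 2–4. Proposition 4.5 excludes the even exponents $p\ge4$ in part 4. ∎

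### 4.5 Unequal exponents

One might hope to save the first implication of (1) by accepting a smaller moment in the conclusion. Up to $p=4$, nothing is gained beyond rounding down to an even exponent.

**Corollary 4.6.** *Fix $G$ and $B$ as in Theorem 3.1, use batchwise augmentation, and let $0\le q\le p\le4$. Then $p$-stability of Nom always implies $q$-stability of Aug if and only if $[q,p]$ contains $2$ or $4$.*

*Proof.* If $[q,p]$ contains an even $m$, then $r_q^{\rm aug}\le r_m^{\rm aug}\le r_m^{\rm nom}\le r_p^{\rm nom}$. Otherwise either $p<2$ or $2<q\le p<4$. In the first case, the example in the proof of Theorem 3.2 has $r_p^{\rm nom}<1<r_0^{\rm aug}$. In the second, combine Lemmas 4.2.2 and 4.3. ∎

## 5 Conclusion

The two implications in (1) extend to SGD for different reasons. The linearized equivariant iterates are conditional expectations of the augmented ones, which controls every convex moment. Batchwise augmentation averages the moment operators of nominal training, which controls the even moments. The counterexamples show that neither argument can be improved, and that samplewise augmentation keeps only the second moment.

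### 5.1 Practical take-aways

At an equivariant interpolating minimum, a learning rate that is mean-square stable on the original data remains so under either kind of augmentation, and under restriction of the layers. No other $p\in[0,\infty)$ gives this guarantee for all batch sizes. In particular, almost sure convergence with augmentation does not certify a learning rate for the equivariant model. Our examples are worst-case constructions, and do not show how often these reversals occur on natural data.

### 5.2 Future work

We do not know whether Corollary 4.6 continues beyond $p=4$, that is, whether its conclusion always requires an even integer in $[q,p]$. Counterexamples for connected groups, and minima that do not interpolate the data, are also not treated here.

## References

- G. F. Bachelis. On the upper and lower majorant properties in $L^p(G)$. *Quart. J. Math.* 24, 1973.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
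- D. Bilyk, A. Glazyrin, R. Matzke, J. Park and O. Vlasiuk. Optimal measures for $p$-frame energies on spheres. arXiv:1908.00885, 2019.
- A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75, 1997.
- D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
- S. Chen, E. Dobriban and J. H. Lee. A group-theoretic framework for data augmentation. *JMLR* 21, 2020.
- M. Gürbüzbalaban, U. Şimşekli and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.
- G. H. Hardy and J. E. Littlewood. Notes on the theory of series (XIX): A problem concerning majorants of Fourier series. *Quart. J. Math.* 6, 1935.
- L. Huang, A. Flinth and J. E. Gerken. Boosting data augmentation with stochastic weight averaging. arXiv:2608.14373, 2026.
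- B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.
- C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. arXiv:2105.13462, 2021.
- O. Nordenfors and A. Flinth. Data augmentation and regularization for learning group equivariance. arXiv:2502.06547, 2025.
- O. Nordenfors, F. Ohlsson and A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458, 2023.
- V. Yu. Protasov. The generalized joint spectral radius. A geometric approach. *Izv. Math.* 61, 1997.
- B. Tahmasebi and M. Weber. Sparse data augmentation for optimization with provable guarantees. arXiv:2609.08133, 2026.
- J. Waber, V. Piccolo, Y. Dandi and F. Krzakala. Symmetry-aware feature learning: A polynomial separation for multi-index models. arXiv:2610.08420, 2026.
- L. Wu, C. Ma and W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. *NeurIPS*, 2018.
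- Y. Xie and T. Smidt. A tale of two symmetries: Exploring the loss landscape of equivariant models. arXiv:2506.02269, 2025.

## A Compatibility does not replace invariance

The compatibility condition asks that the orthogonal projections onto $\mathrm T\mathcal L$ and $\mathcal H_G$ commute. Let $\mathbb Z_4$ rotate $\mathbb R^3$ about $e_3$ and act trivially on $Y=\mathbb R$. Take $\Phi_A(x)=\langle A,x\rangle^2$ and $\mathcal L=\operatorname{span}(e_1,e_3)$. Since $\mathcal H_G=\mathbb Re_3\subseteq\mathcal L$, the condition holds.

Use the loss $(y-y')^2$ and the three equally likely samples $(e_1,-1)$, $(e_2,2)$ and $(e_3,-1)$. The nominal risk is

$$R(ae_1+ce_3)=\tfrac13\big((a^2+1)^2+4+(c^2+1)^2\big),$$

which has a minimum with positive definite Hessian at $0\in\mathcal E$. The augmented risk satisfies

$$R^{\rm aug}(ae_1)-R^{\rm aug}(0)=\tfrac16\big((a^2+1)^2+(a^2-2)^2-5\big)=\tfrac13(a^4-a^2).$$

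So $0$ is strictly stable for the nominal flow and unstable for the augmented flow. The proof in Nordenfors et al. (2023, Section 3.3) applies positivity of the nominal Hessian to vectors $\bar\rho(g)Y$ with $Y\in\mathrm T\mathcal L$. That step is valid when $\mathcal L$ is invariant, as in Assumption 2.

## B Proofs

*Proof of Lemma 2.2.* Multiplying $\eta$ by $s\in(0,1]$ replaces $M$ by $(1-s)I+sM$. Choose $r$ with $r_p(M)<r<1$. There is a constant $c$ with $(\mathbb E\|P_k\|^p)^{1/p}\le cr^k$ for all $k\ge0$. Expand a product of $t$ of the new steps. By Minkowski's inequality, its $L^p$ norm is at most

$$\sum_{k=0}^t\binom tk(1-s)^{t-k}s^k\,cr^k=c(1-s+sr)^t,$$

and $1-s+sr<1$. ∎

*Proof of Lemma 4.2.* It suffices to find one pair of families with $\beta_q>\alpha_p$. Replacing each family by its $k$-fold tensor products then raises $\alpha_p$, $\beta_q$ and $d$ to the $k$-th power.

**Part 1.** Let $m=\lfloor p/2\rfloor+2$. Let $\mathcal U$ and $\mathcal V$ consist of the unit vectors in $\mathbb R^2$ at angles $\pi j/m$ and $\pi(j+\frac12)/m$, respectively, for $0\le j<m$.

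The function $\varphi(t)=|\cos t|^p$ is $C^2$. It has an absolutely convergent Fourier series $\sum_lc_le^{2ilt}$ with $c_{-l}=c_l$ and $c_0>0$. Averaging over the angles gives

$$\alpha_p^p=\sum_{j\in\mathbb Z}c_{jm},\qquad\beta_p^p=\sum_{j\in\mathbb Z}(-1)^jc_{jm}.$$

Comparing coefficients in $\varphi'(t)\cos t=-p\,\varphi(t)\sin t$ yields

$$c_{l+1}=\frac{p-2l}{p+2l+2}\,c_l\qquad(l\ge0).$$

Since $p$ is not even, the factor is positive for $l\le m-2$ and negative for $l\ge m-1$. Hence $c_l<0$ whenever $l\ge m$ and $l\equiv m\pmod2$. This includes $l=jm$ for all odd $j>0$, and so

$$\beta_p^p-\alpha_p^p=-4\sum_{j>0\text{ odd}}c_{jm}>0.$$

**Part 2.** When $d$ is a power of $4$, there are $m=d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ (Calderbank et al., 1997). Let $\mathcal U$ be their union, and let $\mathcal V=O\mathcal U$ for an orthogonal matrix $O$ to be chosen. Since $p<4$,

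$$(\sqrt d\,\alpha_p)^p\le1+\frac{d^{p/2}}{md}\longrightarrow1\qquad(d\to\infty).\tag{6}$$

For each basis, consider the traceless matrices that are diagonal in it. These $m$ spaces are mutually orthogonal in the Frobenius inner product. For a unit vector $w$, the projection of $ww^\top$ onto one of them has squared norm $\sum_u\langle u,w\rangle^4-1/d$, with $u$ running over that basis. Bessel's inequality gives

$$\sum_{u\in\mathcal U}\langle u,w\rangle^4\le1+m/d\le2.$$

Consequently $\sqrt d\,\|w\|_{\mathcal U,q}\le\sqrt d\,\|w\|_{\mathcal U,4}\le\sqrt2\,\|w\|$ for all $w$. The function $\psi(w)=(\sqrt d\,\|w\|_{\mathcal U,q})^q$ is therefore $16$-Lipschitz on the unit sphere.

The spherical mean of $\psi$ equals that of $|\sqrt d\,w_1|^q$. It tends to the $q$-th absolute moment $\gamma_q$ of a standard Gaussian, and $\gamma_q>1$ because $q>2$. By concentration of measure on the sphere, the set where $\psi<(1+\gamma_q)/2$ has measure at most $2e^{-c_qd}$ for large $d$, with $c_q>0$.

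Draw $O$ from the Haar measure. Each of the $2md$ vectors $Ou$ and $O^\top u$, for $u\in\mathcal U$, is uniform on the sphere. By a union bound, for large $d$ some $O$ puts all of them outside the exceptional set. Since $\|u\|_{\mathcal V,q}=\|O^\top u\|_{\mathcal U,q}$, this choice satisfies

$$(\sqrt d\,\beta_q)^q\ge(1+\gamma_q)/2.$$

Together with (6), this gives $\beta_q>\alpha_p$ for large $d$. ∎
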